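# ON THE IDENTIFICATION OF ZERO VARIABLES IN MONOTONE POLYNOMIAL COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider mixed complementarity problems defined by a polynomial map that is monotone on the whole space. The degree is part of the input, the map need not be a gradient, and solutions may be nonisolated and degenerate. We show that feasibility implies solvability, that the natural residual gives an error bound with a dimension-free exponent, and that approximate solutions can be computed in polynomial time. Our main result concerns solvable monotone polynomial equations. A residual of size $1/H$, where $H$ also bounds the data and a solution, can be reached with a number of function evaluations and exact arithmetic operations that is polynomial in the dimension, the degree and $\log\log H$. Consequently, exact identification of the zero variables is in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. With logarithmically many sign constraints it is polynomial-time equivalent to PosSLP.

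**Key Words:** Complementarity problem, monotone polynomial map, identification of zero variables, growth function, degeneracy, arithmetic complexity.

## 1 Introduction

We consider the mixed complementarity problem

$$x\in C,\qquad F(x)\in C^*,\qquad x^TF(x)=0,$$

where $I\subseteq\{1,\dots,n\}$, $C:=\{x\mid x_i\ge0\ \forall i\in I\}$, and $C^*$ is the dual cone. Our standing assumption is that

$$F:\mathbb R^n\to\mathbb R^n\text{ is polynomial of degree at most }d-1\text{ and monotone on }\mathbb R^n,$$

with $d\ge2$. This class contains the monotone linear complementarity problems (LCPs) and the optimality systems of convex polynomial programs and convex–concave polynomial games over polyhedra. For $I=\emptyset$ the problem is the equation $F(x)=0$.

The solution set $\mathcal S$ is convex. If it is nonempty, $I$ is therefore partitioned into

$$\begin{aligned}\mathcal B&:=\{i\in I\mid x_i>0\text{ for some }x\in\mathcal S\},\\ \mathcal N&:=\{i\in I\mid F_i(x)>0\text{ for some }x\in\mathcal S\},\\ \mathcal J&:=I\setminus(\mathcal B\cup\mathcal N).\end{aligned}$$

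Facchinei, Fischer and Kanzow [6] identify these sets for column sufficient LCPs by comparing the variables with a power of a residual. Their earlier technique for nonlinear programs [5] needs an isolated solution. Two questions are left in [6]: how large is the region of correct identification, and can identification help to solve the problem? For $P_*(\kappa)$-LCPs, polynomially many correct digits suffice for identification [10]. For nonlinear polynomial maps a nonzero variable can be doubly exponentially small, so thresholding may need exponentially many digits. A linearly convergent method is then too slow. Newton's method may be too slow as well, since the Jacobian can be singular or nearly so.

Slot, Steurer and Wiedmer [17] recently gave a polynomial-time approximation algorithm for convex polynomial programs over polyhedra. They list the complexity of the exact problem as unknown. For univariate polynomials, Renegar [15] showed that the optimal dependence of the operation count on the accuracy $\varepsilon$ is $\log\log(1/\varepsilon)$. In several variables, general algebraic methods [3] are exponential in $n$. Fast convergence results for degenerate problems are local, and assume an isolated solution [12] or an error bound with a favorable exponent [11].

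In this paper we extend the approximation result of [17] to monotone maps. We then solve monotone polynomial equations in a number of operations polynomial in $n$, $d$ and $\log\log(1/\varepsilon)$, with no regularity assumption. We are not aware of an earlier bound of this kind. The algorithm identifies the order with which $F$ vanishes in each direction, and uses these orders to construct a regular system of equations.

Several ideas come from elsewhere. Adapted bases and weighted homogeneous models are classical for convex functions of finite type [4, 13, 16]. Adding derivative conditions to obtain a regular system is the idea of deflation [12]. The alternation of short and long steps is reminiscent of [18].

Section 2 states the results and derives those on identification. Section 3 studies the growth of monotone polynomial maps. Section 4 describes the algorithm, and Section 5 analyzes its long step. Section 6 contains final comments.

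We write $|\cdot|$ for the Euclidean and operator norms, and $|h|_W:=(h^TWh)^{1/2}$. The symmetric and skew parts of $F'(x)$ are $S(x)$ and $K(x)$, and

$$D_x(h):=h^T(F(x+h)-F(x)),\qquad G_x(h):=F(x+h)-F(x)-K(x)h.$$

The letter $p$ denotes a polynomial in $n$ and $d$ that may change between occurrences. We write $a\lesssim b$ for $a\le2^pb$, and $a\asymp b$ if also $b\lesssim a$. Symmetric matrices are compared in the semidefinite order. A polynomial map is *bounded* if its coefficients are $\lesssim1$, and is $O(\sigma)$ if they are $\lesssim\sigma$. For polynomials of degree at most $d$ in at most $n+1$ variables, the largest coefficient, the maximum on the unit ball and the $L^1$-norm on the unit cube agree up to factors $2^p$.

A rational $F$ is given by its monomials, with binary coefficients and unary exponents, and $\ell$ is the length of this list. Monotonicity is a promise. An *arithmetic algorithm* performs $+,-,\times,/$ and comparisons exactly, at unit cost. PosSLP is the problem of deciding whether an integer, given by a circuit over $+,-,\times$ with input $1$, is positive. On binary inputs, polynomial-time arithmetic algorithms decide exactly the class $\mathrm P^{\mathrm{PosSLP}}$ [2].

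## 2 Identification Results

Put $K:=K(0)$ and

$$L:=\{h\mid S(x)h=0\ \forall x\},\qquad \rho(x):=|x-\mathrm{proj}_C(x-F(x))|.$$

For rational $F$, the subspace $L$ is computed in polynomial time by comparing coefficients.

**Theorem 2.1**

*(i) The following are equivalent: $\mathcal S\ne\emptyset$; some $x\in C$ has $F(x)\in C^*$; no $h\in L\cap C$ satisfies $Kh\in C^*$ and $F(0)^Th<0$.*

*(ii) If $\bar x\in\mathcal S$ and $\bar y=F(\bar x)$, then*

$$\mathcal S=\{x\in C\mid x-\bar x\in L,\ \ y:=\bar y+K(x-\bar x)\in C^*,\ \ x^T\bar y+\bar x^Ty\le0\},\tag{1}$$

*and $F(x)=y$ on this polyhedron.*

*(iii) If $\mathcal S\ne\emptyset$, then for every bounded set there is a $c$ such that $\mathrm{dist}(x|\mathcal S)\le c\rho(x)^{1/(d-1)}$ on that set.*

*(iv) For rational $F$, solvability is decidable in polynomial time. A solvable problem has a solution of norm at most $2^{\mathrm{poly}(\ell)}$, and a Turing machine finds a point with $\rho(x)\le\varepsilon$ in time polynomial in $\ell$ and $\log(1/\varepsilon)$.*

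Part (i) fails for polynomial maps that are monotone only on $C$, see [14]. The exponent in (iii) is attained by $F(x)=x^{d-1}$ for even $d$.

Part (iii) extends the technique of [6]. Let $0<\alpha<1/(d-1)$. Consider a bounded sequence along which $\rho\to0$, while $x_{\mathcal B}$ and $F_{\mathcal N}(x)$ stay positive and bounded away from zero. Then the tests $x_i>\rho(x)^\alpha$ and $F_i(x)>\rho(x)^\alpha$ eventually give $\mathcal B$ and $\mathcal N$. The next theorem, our principal result, allows us to reach the region in which such tests are correct.

**Theorem 2.2** *Let $H=2^{2^k}$ with a given integer $k\ge1$, and suppose that $|F(x)|\le H$ for $|x|\le1$. Each of the following tasks is solved by a deterministic arithmetic algorithm that uses $\mathrm{poly}(n,d,k)$ operations and evaluations of $F$, and no other access to $F$.*

*(i) If $F$ is strongly monotone with modulus $1/H$, find a point within distance $1/H$ of its zero.*

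*(ii) If $F$ has a zero of norm at most $H$, find a point $x$ with $|F(x)|\le1/H$.*

These theorems are proved in Sections 3–5. They have the following consequence.

**Theorem 2.3** *Let $F$ be rational and $\mathcal S\ne\emptyset$. There is a polynomial-time arithmetic algorithm that takes a set $Z\subseteq I$ as an additional input and either rejects or returns $\mathcal B,\mathcal N,\mathcal J$ correctly. For at least one $Z$ it does not reject. The same holds for computing the sign of a given rational polynomial at the least-norm solution.*

*Hence membership in $\mathcal B$, $\mathcal N$ or $\mathcal J$ is decidable in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and in $\mathrm P^{\mathrm{PosSLP}}$ if $|I|=O(\log\ell)$.*

**Proof.** Let $\bar x$ be the least-norm solution, and let $x_\lambda$ solve the problem for $F_\lambda(x):=F(x)+\lambda x$. It is standard that $|x_\lambda|\le|\bar x|$ and $x_\lambda\to\bar x$ as $\lambda\downarrow0$, see [7]. Let $g$ range over the $x_i$, the $F_i$ and the given polynomial, whose length we include in $\ell$. By Theorem 2.1 (iv) we can compute a radius $R\ge|\bar x|+1$. Let $\Lambda\ge1$ be a common Lipschitz constant of all $g$ and all $F_\lambda$, $\lambda\le1$, on the ball of radius $R$.

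We use the following consequence of quantifier elimination [3, Theorem 14.16] and Cauchy's root bound. If a subset of $\mathbb R$ is defined by a formula of length $\ell'$ with a bounded number of quantifier blocks, then its nonzero boundary points have absolute value at least $2^{-2^{\mathrm{poly}(\ell')}}$.

This gives a number $\theta=2^{-2^{\mathrm{poly}(\ell)}}$ such that every nonzero $g(\bar x)$ has absolute value at least $\theta$. Since $\theta$ is definable by repeated squaring, a second application gives $\lambda=2^{-2^{\mathrm{poly}(\ell)}}$ with $|x_\lambda-\bar x|\le\theta/(8\Lambda)$.

Given $Z$, set $x_Z=0$ and apply Theorem 2.2 (i) to the remaining components of $F_\lambda(x)=0$. Let $\rho_\lambda$ be the residual belonging to $F_\lambda$. Accept if

$$|x|\le R,\qquad \rho_\lambda(x)\le\frac{\lambda\theta}{8\Lambda(1+\Lambda)}.$$

For $Z=\{i\in I\mid (x_\lambda)_i=0\}$, a polynomially large $k$ ensures acceptance. Strong monotonicity gives $|x-x_\lambda|\le(1+\Lambda)\rho_\lambda(x)/\lambda$. Thus every accepted point has $|g(x)-g(\bar x)|\le\theta/4$, and comparison with $\pm\theta/2$ yields the signs of all $g(\bar x)$.

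By (1), the cone of feasible directions of $\mathcal S$ at $\bar x$ is described by $L$, $K$ and the signs of $\bar x$ and $F(\bar x)$. It is therefore an explicit rational cone. An index $i$ is in $\mathcal B$ if and only if $\bar x_i>0$ or the cone contains an $h$ with $h_i>0$. The set $\mathcal N$ is characterized in the same way by $F_i(\bar x)$ and $(Kh)_i$. Linear programming decides these conditions. Finally, $Z$ can be guessed or enumerated. $\square$

The oracle is needed even in a very special case.

**Proposition 2.4** *Deciding whether $\mathcal B\ne\emptyset$ is PosSLP-hard for strongly monotone cubic maps with $|I|=1$.*

**Proof.** Arrange the given circuit in layers, with a node of value $1$ in each layer. Layer $0$ consists of one node. Every other node is a product of two factors, each of which is a node, or a sum or difference of two nodes, of the preceding layer. Let there be $m$ nodes, with values $v_i$. Let $g_i(x)$ be the quadratic form that defines node $i$, with $g_1=0$, and put

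$$F(x):=(1+|x|^2)x-e_1-\frac{g(x)}{8m}.$$

Since $|g'(x)|\le8m|x|$, we have $S(x)\succeq\frac12\mathrm{Id}$. At the zero of $F$, induction gives $x_i=t_jv_i$ in layer $j$, where

$$t_0=\frac1{1+|x|^2},\qquad t_{j+1}=\frac{t_j^2}{8m(1+|x|^2)}>0.$$

Add a variable $x_0\ge0$ with $F_0:=x_0-x_{\rm out}$. The map remains strongly monotone, and $x_0>0$ at the solution exactly when $v_{\rm out}>0$. $\square$

**Remark 2.5** Apply Theorem 2.3 to the optimality system of $\min\{f(x)\mid Ax\le b\}$, where $f$ is a convex polynomial of arbitrary degree. If that system has no solution, the program is infeasible or unbounded [17, Theorem 1.1], and linear programming distinguishes the two cases. So the exact decision problem of [17], whether $f(x)\le0$ for some feasible $x$, lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. Without constraints it lies in $\mathrm P^{\mathrm{PosSLP}}$.

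## 3 Growth Functions

The first lemma is a variant of known estimates for convex polynomials [1, 4].

**Lemma 3.1** *Write $D_x(th)=\sum_{k=2}^dc_kt^k$. Then $D_x(th)\asymp\sum_k|c_k||t|^k$ for all $t\in\mathbb R$.*

**Proof.** The polynomial $\psi(t):=h^T(F(x+th)-F(x))$ is nondecreasing and vanishes at $0$. So $0\le\psi\le D_x(h)$ on $[0,1]$, and its coefficients $c_k$ satisfy $|c_k|\lesssim D_x(h)$. Apply this to $th$ in place of $h$. The reverse inequality is trivial. $\square$

The second lemma is an inequality of Korn type. It says that growth along a few lines controls the whole map, apart from a skew linear term.

**Lemma 3.2** *Let $A$ have at most $n+1$ columns $a_i$, all satisfying $D_x(a_i)\lesssim\Delta$. Then the map $h\mapsto A^TG_x(Ah)/\Delta$ is bounded.*

**Proof.** Call this map $Q$. It is monotone, $Q(0)=0$, and $Q'(0)$ is symmetric. By Lemma 3.1, the polynomials $Q_i(te_i)$ are bounded. For $i\ne j$ and $|t|,|u|\le1$, monotonicity gives

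$$uQ_i(te_j)+tQ_j(ue_i)\le uQ_i(ue_i)+tQ_j(te_j)\lesssim1.$$

The left-hand side has mean zero on $[-1,1]^2$. So its $L^1$-norm, and hence its coefficients, are $\lesssim1$. Its coefficient of $ut$ is $2\partial_jQ_i(0)$. For $k\ge2$, its coefficient of $ut^k$ is the coefficient of $t^k$ in $Q_i(te_j)$. Therefore $|Q(\pm e_j)|\lesssim1$.

Now let $|h|_1\le1/2$. Monotonicity between $h$ and $\pm e_j$ yields

$$\pm Q_j(h)\le Q(h)^Th+2^p\le\tfrac12|Q(h)|_\infty+2^p.$$

Thus $|Q(h)|\lesssim1$ on this set, which bounds the coefficients. $\square$

Let $G:=G_0$, and let $\Pi$ be the orthogonal projector onto $L^\perp$. The next statement extends the decomposition in [17] to monotone maps.

**Proposition 3.3** *For any $x$, we have $D_x(h)=0$ if and only if $h\in L$. Moreover,*

$$F(x)=F(0)+Kx+G(x),\qquad G(x)=\Pi G(\Pi x).\tag{2}$$

**Proof.** If $h\in L$, integration gives $D_x(h)=0$. Conversely, let $D_x(h)=0$, so that $D_x(th)=0$ for all $t$. Apply Lemma 3.2 to the columns $th,e_1,\dots,e_n$ with a fixed $\Delta$, and let $t\to\infty$. We obtain $h^TG_x(u)=0$ and $G_x(u+h)=G_x(u)$ for all $u$, and likewise for every multiple of $h$. Differentiation gives $S(x+u)h=0$, so $h\in L$. The same identities for $x=0$ give (2). $\square$

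**Proof of Theorem 2.1.** In this proof, $\lesssim$ hides a factor that depends only on $F$. For rational $F$ it is at most $2^{\mathrm{poly}(\ell)}$.

(i) Let $x\in C$ and $F(x)\in C^*$, and let $h\in L\cap C$ with $Kh\in C^*$. By (2),

$$0\le h^TF(x)=h^TF(0)-x^TKh\le h^TF(0).$$

It remains to derive solvability from the third condition. By Farkas' lemma, that condition gives

$$F(0)=w+v+K^Tu,\qquad w\in L^\perp,\quad v\in C^*,\quad u\in C,$$

with $|w|,|u|\lesssim1$.

We first show that

$$|\Pi x|+|G(x)|\lesssim1+D_0(x)^{1-1/d}.\tag{3}$$

If $D_0(h)\lesssim1$, then Lemma 3.2 with columns $h,e_1,\dots,e_n$ bounds $G(h)$ and the coefficients of $u\mapsto S(u)h$. These coefficients depend linearly on $h$ and vanish exactly on $L$, so $|\Pi h|\lesssim1$. For $D:=D_0(x)\ge1$, the choice $h=D^{-1/2}x$ gives $|\Pi x|\lesssim D^{1/2}$. Lemma 3.2 with columns $x$ and $D^{1/d}e_j$ gives $|G(x)|\lesssim D^{1-1/d}$. This proves (3).

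Now let $x=x_\lambda$ with $0<\lambda\le1$. Since $x^TF_\lambda(x)=0$ and $u^TF_\lambda(x)\ge0$,

$$D_0(x)+\lambda|x|^2=-F(0)^Tx\le|w||\Pi x|+|u|\,(|F(0)|+|G(x)|+\lambda|x|).$$

With (3), it follows that $D_0(x_\lambda)$, $\lambda|x_\lambda|^2$, $|\Pi x_\lambda|$ and $|G(x_\lambda)|$ are $\lesssim1$.

Choose $\lambda\to0$ such that $\Pi x_\lambda$ converges and the support of $x_\lambda$ is constant. Consider the linear system in $x$

$$\Pi x=\Pi x_\lambda,\qquad x\in C,\qquad y:=F(0)+Kx+G(x_\lambda)+\lambda x_\lambda\in C^*,$$

with $y_i=0$ on that support and $x_i=0$ off it. This system is consistent, its matrix is fixed, and its right-hand side converges. The limit system is therefore consistent, and by (2) its solutions belong to $\mathcal S$. Hoffman's bound [9] gives one of norm $\lesssim1$.

(ii) For $x\in\mathcal S$ we have $0\le D_{\bar x}(x-\bar x)=-x^T\bar y-\bar x^TF(x)\le0$. Hence $x-\bar x\in L$, $F(x)=y$, and $x$ belongs to the polyhedron. Conversely, on the polyhedron $F(x)=y$ and $(x-\bar x)^T(y-\bar y)=0$. So $x^Ty=x^T\bar y+\bar x^Ty\le0$.

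(iii) Here $c$ denotes constants that depend on the bounded set. Put $x':=\mathrm{proj}_C(x-F(x))$ and $y':=F(x)-(x-x')$. Then $x'\in C$, $y'\in C^*$ and $x'^Ty'=0$. For $\hat x$ in a bounded part of $\mathcal S$, expanding $(x'-\hat x)^T(y'-F(\hat x))$ gives

$$D_{\hat x}(x-\hat x)+x'^TF(\hat x)+\hat x^Ty'\le c\rho(x)|x-\hat x|.$$

All three terms on the left are nonnegative.

By (2), $D_{\hat x}(h)=D_{\hat x}(\Pi h)$. Proposition 3.3, compactness and Lemma 3.1 then give $|\Pi h|^d\le cD_{\hat x}(h)$ on bounded sets. Let $\delta:=\mathrm{dist}(x|\mathcal S)$, and fix $\bar x\in\mathcal S$. Taking $\hat x$ to be the solution nearest to $x$, we get

$$|\Pi(x-\bar x)|=|\Pi(x-\hat x)|\le c(\rho\delta)^{1/d}.$$

Taking $\hat x=\bar x$, we get $x'^T\bar y+\bar x^Ty'\le c\rho$. By (2), $x$ thus violates the constraints in (1) by at most $c(\rho+(\rho\delta)^{1/d})$. Hoffman's bound gives $\delta\le c(\rho+(\rho\delta)^{1/d})$, and (iii) follows.

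(iv) The third condition in (i) is a linear feasibility question, and the norm bound was proved above. Choose $\lambda=\varepsilon2^{-\mathrm{poly}(\ell)}$ so that $\rho(x_\lambda)\le\lambda|x_\lambda|\le\varepsilon/2$. Run the central-cut ellipsoid method [8] inside a box containing $x_\lambda$ in its interior, and stop at a center with $\rho\le\varepsilon$.

A center outside the box or outside $C$ is cut off by a violated constraint. At any other center $x$ use the normal $F_\lambda(x)$. We have $F_\lambda(x)^T(x-x_\lambda)\ge\lambda|x-x_\lambda|^2$, and $|x-x_\lambda|\ge\varepsilon2^{-\mathrm{poly}(\ell)}$ unless we stop. So all cuts retain the part of $C$ in a ball of radius $\varepsilon^32^{-\mathrm{poly}(\ell)}$ around $x_\lambda$. The volume bound forces termination in polynomial time. $\square$

## 4 Rates of Convergence

In this section and the next, $F$ satisfies the assumptions of Theorem 2.2 (i). Its zero is $\bar x$, and $M:=F'(\bar x)$. We fix an integer $T=p\log_2H$ with $p$ sufficiently large. A computation is called *cheap* if it takes $\mathrm{poly}(n,d,\log T)$ operations and evaluations. Derivatives are obtained cheaply by univariate interpolation. Powers $2^j$ with $|j|\le pT$ are obtained by repeated squaring.

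For a *level* $\tau\in\mathbb R$ and $h\ne0$, let $\|h\|_{x,\tau}$ be the number $t>0$ with $D_x(h/t)=2^\tau$. We put $\|0\|_{x,\tau}:=0$ and abbreviate $\|h\|_\tau:=\|h\|_{\bar x,\tau}$. These functions are positively homogeneous but need not be norms. A matrix $A$ is a *frame* for such a function if $\|Ah\|\asymp|h|$.

**Lemma 4.1**

*(i) With $t=\|h\|_{x,\tau}$, we have $\min\{t^2,t^d\}\lesssim2^{-\tau}D_x(h)\lesssim\max\{t^2,t^d\}$ and $\|-h\|_{x,\tau}\asymp t$.*

*(ii) If $\tau'\le\tau$, then $2^{(\tau-\tau')/d}\|h\|_{x,\tau}\lesssim\|h\|_{x,\tau'}\lesssim2^{(\tau-\tau')/2}\|h\|_{x,\tau}$.*

*(iii) The triangle inequality holds up to $\lesssim$ for sums of at most $n+1$ vectors.*

*(iv) If $\|x'-x\|_{x,\tau}\lesssim1$, then $\|\cdot\|_{x',\tau}\asymp\|\cdot\|_{x,\tau}$.*

*(v) Frames exist. For integer $\tau$ with $|\tau|\le pT$ and for $|x|\le2^{pT}$, a frame can be computed cheaply.*

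**Proof.** Parts (i) and (ii) follow from Lemma 3.1, and (iii) follows from Lemma 3.2.

For (iv), let $\|h\|_{x,\tau}\le1$. By Lemma 3.2,

$$D_{x'}(h)=h^T\big(G_x(x'-x+h)-G_x(x'-x)\big)\lesssim2^\tau.$$

So $\|\cdot\|_{x',\tau}\lesssim\|\cdot\|_{x,\tau}$. We may now interchange $x$ and $x'$.

For (v), choose $a_1,\dots,a_n$ successively. Take $a_i\ne0$ orthogonal to $g_1,\dots,g_{i-1}$, scale it so that $D_x(a_i)\asymp2^\tau$, and put $g_i:=2^{-\tau}G_x(a_i)$. The matrix $(g_i^Ta_j)$ is triangular, with diagonal entries $\asymp1$. Lemma 3.2 gives $|g_i^Th|\lesssim\|h\|_{x,\tau}$, so this matrix and its inverse are bounded. Hence $|A^{-1}h|\lesssim\|h\|_{x,\tau}$ for $A=(a_1,\dots,a_n)$. The other inequality follows from (iii). Each scaling is found by bisection over exponents of absolute value at most $pT$. $\square$

To *normalize at level $\tau$* means to replace $F$ by $2^{-\tau}A^TF(\bar x+A\,\cdot)$, where $A$ is a frame for $\|\cdot\|_\tau$, and to subtract $\tau$ from all levels. The translation serves only the analysis. After normalization, $\bar x=0$ and $\|\cdot\|_0\asymp|\cdot|$. By Lemma 3.2, the matrix $M+M^T$ and the nonlinear part of $F$ are bounded. The skew part of $M$ may still be huge.

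To deal with it, we use the monotonicity of the matrix square root and the polar factorization

$$E=(EE^T)^{1/4}\,O\,(E^TE)^{1/4},\qquad O\text{ orthogonal}.\tag{4}$$

If $Y$ is positive definite with eigenvalues in $[2^{-pT},2^{pT}]$, a matrix $W\asymp Y^{1/2}$ can be computed cheaply. Indeed, suppose that $W$ commutes with $Y$ and that $WY^{-1/2}$ has eigenvalues in $[\kappa^{-2},\kappa^2]$. For $(W+YW^{-1})/(2\kappa)$ in place of $W$, they lie in $[\kappa^{-1},\kappa]$. Starting from the identity, $O(\log(pT))$ repetitions suffice.

Call a pair $(x,\tau)$ with integer $\tau$ *certified* if the frame $A$ computed for $\|\cdot\|_{x,\tau}$ satisfies $|A^TF(x)|\le2^\tau$. In that case

$$D_x(\bar x-x)=F(x)^T(x-\bar x)\lesssim2^\tau\|\bar x-x\|_{x,\tau}.$$

Lemma 4.1 then yields

$$\|x-\bar x\|_\tau\lesssim1,\qquad\|\cdot\|_{x,\tau'}\asymp\|\cdot\|_{\tau'}\ \ (\tau'\ge\tau),\qquad|F(x)^Th|\lesssim2^\tau\|h\|_\tau.\tag{5}$$

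In the next three statements, $(x,\tau)$ is certified and $|\tau|\le T$. Further, $s_0\le T$ is a sufficiently large polynomial in $n$ and $d$, and $s$ is an integer with $s_0\le s\le T$.

**Lemma 4.2** *From any $x'$ with $\|x'-\bar x\|_\tau\le2^{-s}$, one cheaply obtains a certified pair $(x^+,\tau-s)$.*

**Proof.** Normalize at level $\tau$. Put $\varepsilon:=2^{-s}$, $E:=F'(x')$ and

$$x^+:=x'-(E+\varepsilon\,\mathrm{Id})^{-1}F(x').$$

Monotonicity gives $|(E+\varepsilon\,\mathrm{Id})^{-1}|\le1/\varepsilon$, and hence $|(E+\varepsilon\,\mathrm{Id})^{-1}E|\le2$. Since $|F(x')-Ex'|\lesssim\varepsilon^2$, the step has length $\lesssim\varepsilon$. Therefore $|F(x^+)|\lesssim\varepsilon^2$. A frame $A$ for $\|\cdot\|_{x^+,-s}$ is bounded, by Lemma 4.1. So $|A^TF(x^+)|\lesssim2^{-2s}$, which is at most $2^{-s}$ for large $s_0$. $\square$

**Lemma 4.3 (Short step)** *One can cheaply compute a list of points, one of which satisfies $\|x'-\bar x\|_\tau\le2^{-s_0}$.*

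**Proof.** Normalize at level $\tau$ and put $E:=F'(x)$. Compute $W\asymp(E^TE+\mathrm{Id})^{1/2}$ and a frame $A$ for $|\cdot|_W$. Since $E+E^T$ is bounded, $EE^T+\mathrm{Id}\asymp E^TE+\mathrm{Id}$. By (4), $A^TEA$ is bounded, and hence so is $Q(h):=A^TF(x+Ah)$. By (5), $|x|$ and $|Ex|$ are $\lesssim1$. So $|x|_W\lesssim1$, and the zero $\bar h$ of $Q$ satisfies $|\bar h|\lesssim1$.

We use the method of simplices [19]. Given a simplex and a cut through its centroid, it computes by rational operations a simplex that contains the retained part and whose volume is smaller by a factor $1-\Omega(n^{-2})$. Start with a simplex containing a cube of side $2^p$ that contains the unit ball around $\bar h$. If the centroid $h$ lies outside the cube, cut with a facet normal. Otherwise list $x':=x+Ah$ and cut with the normal $Q(h)$.

If $\|x'\|_0>2^{-s_0}$, then $Q(h)^T(h-\bar h)=D_0(x')\gtrsim2^{-ds_0}$. The cut then retains a ball of radius $\gtrsim2^{-ds_0}$ around $\bar h$. This can happen only polynomially often. $\square$

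**Proposition 4.4 (Long step)** *There is a set of at most $p$ real numbers, called critical levels and depending only on $F$, $d$ and $T$, with the following property. If no critical level lies within distance $10d^3s$ of $\tau$, then a cheap computation, which does not use the critical levels, yields a point $x'$ with $\|x'-\bar x\|_\tau\le2^{-s}$.*

The proof is given in Section 5.

**Proof of Theorem 2.2.** (i) The pair $(0,T)$ is certified, because strong monotonicity gives $|A|^2\lesssim H2^T$ for its frame.

At a certified pair $(x,\tau)$, perform the short step. Also perform the long step for each $s=s_0,2s_0,4s_0,\dots$ not exceeding $T$. Apply the correction of Lemma 4.2 to every resulting point, and move to the certified pair of lowest level. A trial is abandoned if it meets a singular system, a point of norm above $2^{pT}$, or a failed bisection. This does not affect the trials covered by Lemma 4.3 and Proposition 4.4. Stop when $\tau\le-T$. Then (5) gives $|x-\bar x|^2\lesssim H2^{-T}$, which is sufficient.

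Add $\pm T$ to the critical levels, and let $\omega$ be the distance from $\tau$ to the nearest one. An iteration lowers $\tau$ by at least $\max\{s_0,\omega/(20d^3)\}$. Between two consecutive critical levels, the distance from the upper one therefore grows geometrically, and then the distance from the lower one shrinks geometrically. Each such interval is crossed in $O(d^3\log T)$ iterations. There are at most $p$ intervals, and every iteration is cheap.

(ii) For $\lambda=H^{-2}/2$, the zero of $F_\lambda$ has norm at most $H$, so $|F|\le1/(2H)$ there. On the ball of radius $2H$, the Lipschitz constant of $F$ is $\lesssim H^d$. Apply (i) to $F_\lambda$, with $k$ increased by $O(\log p)$. $\square$

## 5 Rates of Convergence and Degeneracy

We now prove Proposition 4.4. Let $\mathcal I:=[-11d^3T,11d^3T]$. We use a parameter $\eta>0$, which will be the reciprocal of a polynomial in $n$ and $d$.

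### 5.1 Critical Levels

Call a subspace $V$ *flat at level $\tau$* if

$$|h^TMv|\le2^{\tau-1}\|h\|_\tau\|v\|_\tau\qquad\forall v\in V,\ h\in\mathbb R^n.$$

**Lemma 5.1** *If $V$ is flat at level $\tau$ and $\tau'\ge\tau$, then, for $v\in V$ and all $h$,*

$$|h^TMv|+|v^TMh|\lesssim2^{-(\tau'-\tau)/6}\,2^{\tau'}\|h\|_{\tau'}\|v\|_{\tau'}.$$

**Proof.** For $\tau'=\tau$ this follows from flatness and the bound of Lemma 3.2 on $M+M^T$. If $\|v\|_\tau=1$, the quadratic term contributes at most half of $D_{\bar x}(v)=2^\tau$. Lemma 3.1 gives $D_{\bar x}(tv)\gtrsim t^32^\tau$ for $t\ge1$. Thus $\|v\|_\tau\lesssim2^{(\tau'-\tau)/3}\|v\|_{\tau'}$. Combine this with Lemma 4.1 (ii) for $h$. $\square$

For $j=0,\dots,n$, let $\tau_j$ be the least integer in $\mathcal I$ at which some $j$-dimensional subspace is flat, if there is one. Fix such a subspace $V_j$. For $V=V_j$ put

$$\nu(\tau):=\log_2\mathrm{vol}\{v\in V\mid\|v\|_\tau\le1\}.$$

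This function is nondecreasing. It is $n$-Lipschitz, because $D_{\bar x}(th)\ge tD_{\bar x}(h)$ for $t\ge1$.

It is also concave up to an additive error $p$. To see this, take levels $\tau'<\tau''$. By the singular value decomposition, frames on $V$ at $\tau''$ and $\tau'$ can be chosen as $B$ and $B\,\mathrm{diag}(r_i)$. Write $D_{\bar x}(tb_i)=\sum_kc_{ik}t^k$. Then

$$|c_{ik}|\lesssim2^{\tau''},\qquad|c_{ik}|r_i^k\lesssim2^{\tau'}.\tag{6}$$

Let $\vartheta\in[0,1]$ and $\tau=\vartheta\tau'+(1-\vartheta)\tau''$. Taking geometric means in (6), we see that the columns of $B_\vartheta:=B\,\mathrm{diag}(r_i^\vartheta)$ have $\|\cdot\|_\tau\lesssim1$. Hence

$$\nu(\tau)\ge\vartheta\nu(\tau')+(1-\vartheta)\nu(\tau'')-p.$$

The least concave majorant of $\nu$ on $\mathcal I$ thus exceeds $\nu$ by at most $p$, and its slopes lie in $[0,n]$. Cut $\mathcal I$ at no more than $n/\eta+1$ points, so that the slope varies by at most $\eta$ on each piece. The *critical levels* are these points, for all $j$, together with the $\tau_j$.

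Put

$$a:=2ds,\qquad b:=10d^3s,\qquad\sigma:=2^{-s/(2d^2)}.$$

From now on, $\lesssim$ hides a factor $2^{p(1+\eta s)}$, with $p$ independent of $\eta$ and $s$. The words "frame" and "bounded" are understood accordingly. Only finitely many polynomials $p$ occur below. We can therefore choose $1/\eta$ and $s_0$ polynomially large so that every hidden factor is at most $\sigma^{-1/2}/2$.

**Lemma 5.2** *Let $[\tau',\tau'']\subseteq\mathcal I$ have length $b$ and contain no critical level, and let $V=V_j$. There are a basis $B$ of $V$ and integers $2\le k_i\le d$ such that $B\,\mathrm{diag}(2^{(\tau-\tau'')/k_i})$ is a frame for $\|\cdot\|_\tau$ on $V$, for all $\tau\in[\tau',\tau'']$. Moreover, $|c_{ik_i}|\asymp2^{\tau''}$.*

**Proof.** On this interval, $\nu$ exceeds its chord by at most $\eta b+p$. Let $v\in V$ and $\|v\|_\tau\le1$. Replacing the $i$th column of $B_\vartheta$ by $v$ multiplies its determinant by the $i$th coordinate of $v$ in that basis. All columns still have $\|\cdot\|_\tau\lesssim1$, so the volume bound shows that this coordinate is $\lesssim1$ in absolute value. Hence every $B_\vartheta$ is a frame.

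For $\vartheta=1/2$, it follows that some $k=k_i$ satisfies $|c_{ik}|r_i^{k/2}\gtrsim2^{(\tau'+\tau'')/2}$. For this $k$, both inequalities in (6) must hold with $\asymp$. Thus $r_i\asymp2^{-b/k_i}$. $\square$

### 5.2 A Weighted Model

Let $(x,\tau)$ and $s$ satisfy the assumptions of Proposition 4.4. Normalize at level $\tau+a$, using a frame computed at $x$. The interval $[-b,0]$ now contains no critical level. With $\varepsilon:=2^{-2s}$, (5) and Lemma 4.1 give

$$\|x\|_{-a}\lesssim1,\qquad|x|+|F(x)|+|Mx|+|F'(x)-M|\lesssim\varepsilon.\tag{7}$$

Let $j$ be the largest index for which $\tau_j$ lies below this interval. Put $V:=V_j$ and $U:=V^\perp$, and let $M_U$ be the compression of $M$ to $U$, extended by zero on $V$. Lemma 5.1 gives $|M-M_U|\lesssim2^{-b/6}\le\varepsilon$.

No subspace of dimension $j+1$ is flat at level $0$. So $M$ has at least $n-j$ singular values $\gtrsim1$. Consequently, all singular values of $M_U$ on $U$ are $\gtrsim1$.

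Define $\bar W:=(M_U^TM_U)^{1/2}$. Since $M_U+M_U^T$ is bounded, we have $M_UM_U^T\asymp M_U^TM_U$. By (4),

$$\bar W^{-1/2}M_U\bar W^{-1/2}\text{ has all its singular values on }U\text{ of size}\asymp1.\tag{8}$$

For $\tau\le0$ and $u\in U$, we have $\|u\|_\tau\lesssim2^{-\tau/2}|u|\lesssim2^{-\tau/2}|u|_{\bar W}$. So, for $h=u+v$ with $v\in V$,

$$\|h\|^*_\tau:=2^{-\tau/2}|u|_{\bar W}+\|v\|_\tau\ \asymp\ 2^{-\tau/2}|h|_{\bar W}+\|h\|_\tau.\tag{9}$$

Let $B$ consist of a $\bar W$-orthonormal basis of $U$ and the basis of $V$ from Lemma 5.2. Give its columns the *weights* $w_i=1/2$ on $U$ and $w_i=1/k_i$ on $V$. On $V$ we have $k_i\ge3$, since $|c_{i2}|\lesssim2^{-b/6}$. Put $\Omega^\tau:=\mathrm{diag}(2^{\tau w_i})$. Then $B\Omega^\tau$ is a frame for $\|\cdot\|^*_\tau$, for all $\tau\in[-b,0]$.

The maps

$$P_\tau(h):=2^{-\tau}(B\Omega^\tau)^TF(B\Omega^\tau h),\qquad\tau\in[-b,0],$$

are bounded. For the nonlinear terms this follows from Lemma 3.2. For the linear terms it follows from (8) and Lemma 5.1.

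Assign to the term $h^\alpha e_i$ the weight $\omega=w^T\alpha+w_i$. Its coefficient in $P_\tau$ is proportional to $2^{\tau(\omega-1)}$. We work with $P:=P_{-s}$. Comparison with $P_{-b}$ and $P_0$ shows that the coefficient of this term in $P$ is, in absolute value,

$$\lesssim2^{-(b-s)(1-\omega)}\quad\text{if }\omega\le1,\qquad\qquad\lesssim2^{-s(\omega-1)}\quad\text{if }\omega\ge1.\tag{10}$$

In particular, $P'(0)$ is $O(\sigma)$ outside its $(U,U)$ block. That block has a bounded inverse, by (8).

### 5.3 Identification of the Weights

The algorithm computes $W\asymp(F'(x)^TF'(x)+\varepsilon^2\mathrm{Id})^{1/2}$. By (7), $W\asymp\bar W+\varepsilon\,\mathrm{Id}$. It then applies Lemma 4.1 (v) to the map $h\mapsto F(x+h)+Wh$ at the origin, at the levels $0$ and $-2s$. This gives frames $A'$ and $A''$ for $\|h\|_{x,\tau}+2^{-\tau/2}|h|_W$ at these levels. There $2^{-\tau/2}\varepsilon^{1/2}|h|\lesssim\|h\|_\tau$. So, by (5) and (9), $A'$ and $A''$ are frames for $\|\cdot\|^*_0$ and $\|\cdot\|^*_{-2s}$.

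Gaussian elimination with complete pivoting yields

$$A'^{-1}A''=E_1\,\mathrm{diag}(\delta_i)\,E_2,$$

where $E_1,E_2$ and their inverses are bounded. The singular values of this matrix agree with those of $\Omega^{-2s}$ up to $\asymp$. Thus, after reordering, $|\delta_i|\asymp2^{-2sw_i}$. Distinct weights differ by at least $d^{-2}$. The algorithm therefore *identifies every $w_i$ exactly*, by comparing $|\delta_i|$ with $2^{-\lceil2s/k\rceil}$ for $k=2,\dots,d$.

It now puts

$$A:=A'E_1\,\mathrm{diag}(2^{-\lceil sw_i\rceil}),\qquad Q(h):=2^sA^TF(x+Ah).$$

Let $Y:=(B\Omega^{-s})^{-1}A$. The matrices $A\Omega^{s}$ and $A\Omega^{-s}$ are frames at the levels $0$ and $-2s$. So $\Omega^{\mp s}Y\Omega^{\pm s}$ and their inverses are bounded, and

$$|Y_{ij}|+|(Y^{-1})_{ij}|\lesssim2^{-s|w_i-w_j|}.$$

The part of $Y$ that joins equal weights is therefore bounded and has a bounded inverse. We absorb it into $B$, which preserves the properties established in Section 5.2. Then $Y=\mathrm{Id}+O(\sigma)$.

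By (7), $\|x\|_{-s}\lesssim2^{-s}$ and $|x|^2_{\bar W}\le|x||M_Ux|\lesssim\varepsilon^2$. Hence $z:=(B\Omega^{-s})^{-1}x$ satisfies $|z|\lesssim2^{-s}\le\sigma$, and

$$Q(h)=Y^TP(z+Yh)=P(h)+O(\sigma).\tag{11}$$

### 5.4 A Regular System

Let $\mathcal X$ be the space of affine maps $X(h)=\xi+Nh$ with $N_{ij}=0$ unless $w_i>w_j$. Let $|X|$ be the largest absolute value of an entry of $\xi$ or $N$. Define

$$Q^X(h):=(\mathrm{Id}+N)^TQ(h+X(h)),\qquad\mathcal L_XQ(h):=N^TQ(h)+Q'(h)X(h).$$

The map $X\mapsto\mathcal L_XQ$ is the derivative of $X\mapsto Q^X$ at $0$. The operator $\mathcal L_X$ lowers weights by at least $d^{-2}$.

Put $m_i:=\lceil4d^3w_i\rceil$. Let $\pi$ retain the terms $h^\alpha e_i$ with $m^T\alpha+m_i\le4d^3-d$ and delete the others. Every retained term has weight at most $1-1/(4d^2)$, and every term of weight at most $1-1/(2d^2)$ is retained.

A value $(\pi Q)_i(h)$ can be computed cheaply, although $Q$ may have exponentially many terms. It is a sum of coefficients of the univariate polynomial

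$$t\mapsto t^{m_i}Q_i(t^{m_1}h_1,\dots,t^{m_n}h_n),$$

which has degree $O(d^4)$. The same applies to $Q^X$ and $\mathcal L_XQ$.

The equation $\pi Q^X=0$ has a very accurate approximate solution near $0$. Block triangular factorization gives $N^*=O(\sigma)$, of the form allowed in $\mathcal X$, such that $Y_+:=Y(\mathrm{Id}+N^*)$ has $(Y_+)_{ij}=0$ whenever $w_i>w_j$. Put $\xi^*:=-Y^{-1}z$ and $X^*(h):=\xi^*+N^*h$. Then $Q^{X^*}(h)=Y_+^TP(Y_+h)$, and this substitution does not lower weights. By (10),

$$x+A\xi^*=\bar x,\qquad|X^*|\lesssim\sigma,\qquad\pi Q^{X^*}=O(\sigma_1),\quad\sigma_1:=2^{-(b-s)/(4d^2)}.\tag{12}$$

Moreover, the terms of $P$ of weight above $1+1/(2d^2)$ are $O(\sigma)$. So (11) gives

$$\pi\mathcal L_XQ=\mathcal L_XP+O(\sigma|X|).\tag{13}$$

It remains to show that the equation is regular. Let $\varphi_t$ be the flow of $\dot h=X(h)$. Since $N^{d-1}=0$, it is an explicit polynomial in $t$ of degree at most $d-1$. Define

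$$\mathcal H(X):=\{\varphi_t(0),\ \varphi_t(e_i),\ te_i\ \mid\ t=0,\dots,d^2,\ \ i=1,\dots,n\}.$$

**Lemma 5.3** *If $X\in\mathcal X$ and $|X|=1$, then $\mu:=\max_{h\in\mathcal H(X)}|\mathcal L_XP(h)|\gtrsim1$.*

**Proof.** We begin with two observations. By (9),

$$\|B\Omega^{-s}h\|_{-s}\lesssim1\quad\Longrightarrow\quad|h_V|\lesssim1+|h_U|.\tag{14}$$

Furthermore,

$$|P(h)|\lesssim1\ \text{ and }\ h^TP(h)\lesssim1\quad\Longrightarrow\quad|h|\lesssim1.\tag{15}$$

Indeed, the second assumption in (15) implies the hypothesis of (14). Under that hypothesis, Lemma 3.2 bounds the nonlinear part of $P(h)$. The $U$-components of $P(h)$ then give $|h_U|\lesssim1+\sigma|h_V|$, and (14) proves (15).

Let $\Theta\ge1$ be a parameter with $\sigma\le\Theta^{-d}$, and suppose that $\mu\le\Theta^{-2d^3}$. For $h\in\{0,e_1,\dots,e_n\}$,

$$\frac{d}{dt}\Big[e^{tN^T}P(\varphi_t(h))\Big]=e^{tN^T}\mathcal L_XP(\varphi_t(h)).$$

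The right-hand side is a polynomial in $t$ of degree at most $d^2$, and it is $\lesssim\mu$ at $t=0,\dots,d^2$. Hence

$$\big|e^{tN^T}P(\varphi_t(h))-P(h)\big|\lesssim\mu\,\Theta^{d(d^2+1)}\qquad(0\le t\le\Theta^d).\tag{16}$$

First take $h=0$. On this interval, $e^{-tN^T}$ and $\varphi_t(0)$ have norm $\lesssim\Theta^{d(d-1)}$. Since $P(0)=0$, (16) shows that $\varphi_t(0)$ satisfies the assumptions of (15). So $|\varphi_t(0)|\lesssim1$ on $[0,\Theta^d]$. Markov's inequality for the derivative at $t=0$ gives $|\xi|\lesssim\Theta^{-d}$.

Next, the values at the points $te_i$ bound the linear part of $\mathcal L_XP$:

$$\big|N^TP'(0)+P'(0)N+P''(0)[\xi,\cdot]\big|\lesssim\mu.$$

The columns of $N$ indexed by $U$ vanish. The $(U,V)$ block of this inequality and the structure of $P'(0)$ therefore give

$$|N_{UV}|\lesssim\mu+\Theta^{-d}+\sigma\lesssim\Theta^{-d}.$$

Finally, let $h_t:=e^{tN}e_i=\varphi_t(e_i)-\varphi_t(0)$ for $0\le t\le\Theta$. By (16),

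$$h_t^T\big(P(\varphi_t(e_i))-P(\varphi_t(0))\big)\lesssim1.$$

Since $|\varphi_t(0)|\lesssim1$, Lemma 4.1 (iv) shows that $h_t$ satisfies the hypothesis of (14). Its $U$-part is $\lesssim1+\Theta^d|N_{UV}|\lesssim1$. So $|h_t|\lesssim1$ on $[0,\Theta]$, and Markov's inequality gives $|Ne_i|\lesssim1/\Theta$.

We have shown that $|X|\lesssim1/\Theta$, with a hidden factor independent of $\Theta$. Taking $\Theta$ to be twice that factor contradicts $|X|=1$. For this $\Theta$, the requirement $\sigma\le\Theta^{-d}$ holds by our choice of $\eta$ and $s_0$. Hence $\mu>\Theta^{-2d^3}\gtrsim1$. $\square$

**Proof of Proposition 4.4.** Let $q:=\dim\mathcal X\le n^2+n$. For $r=1,\dots,q$, the algorithm chooses $X_r\in\mathcal X$ with

$$|X_r|=1,\qquad l_{r'}(\pi\mathcal L_{X_r}Q)=0\quad\forall r'<r.$$

Among the functionals that evaluate one component of a map at one point of $\mathcal H(X_r)$, it chooses $l_r$ to maximize $|l_r(\pi\mathcal L_{X_r}Q)|$. By (13) and Lemma 5.3, this maximum is $\gtrsim1$.

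Define

$$\Phi(X):=\big(l_r(\pi Q^X)\big)_{r=1}^q.$$

This is a bounded polynomial map. The matrix $\Phi'(0)(X_1,\dots,X_q)$ is triangular and bounded, with diagonal entries $\gtrsim1$ in absolute value. Hence $|\Phi'(0)^{-1}|\lesssim1$.

Starting from $X=0$, the algorithm performs $10d^3$ steps of

$$X^+:=X-\Phi'(0)^{-1}\Phi(X).$$

By (12), as long as $|X|\lesssim\sigma$ we have

$$|X^+-X^*|\lesssim\sigma|X-X^*|+\sigma_1.$$

The contraction factor is at most $\sigma^{1/2}$. So the iterates remain in this region, and the last one satisfies $|X-X^*|\lesssim\sigma_1$.

The output is $x':=x+A\xi$, where $\xi$ belongs to the last iterate. By (12), $\|x'-\bar x\|_{-s}\lesssim\sigma_1$. Lemma 4.1 (ii) gives

$$\|x'-\bar x\|_{-a}\lesssim2^{ds}\sigma_1\le2^{-2s}.$$

The left-hand side is therefore at most $2^{-s}$. Level $-a$ is the original level $\tau$, and all computations were cheap. $\square$

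## 6 Summary and Conclusions

Polynomial complementarity problems that are monotone on the whole space share the basic properties of monotone LCPs. Feasibility implies solvability, the solution set is a polyhedron, and approximate solutions can be found in polynomial time. Exact identification of the zero variables is PosSLP-hard. With logarithmically many sign constraints it is also no harder than PosSLP, whatever the degree and however singular the solution. The reason is that the local structure of the map changes at only polynomially many scales. Between these scales it can be identified and used to take long steps.

The results have limitations. Theorem 2.2 counts exact arithmetic operations, and the numbers involved can have exponentially many digits. The polynomial bounds are large, and we make no claim of practical efficiency. For an arbitrary number of sign constraints, Theorem 2.3 requires a guess. We do not know whether that guess can be replaced by polynomially many solutions of monotone LCPs.
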